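\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\DR}{\hat\theta^{\mathrm{DR}}}
\newcommand{\Tmax}{T_{\max}}
\newcommand{\Tmin}{T_{\min}}
\allowdisplaybreaks

\title{Local Asymptotic Minimax Risk of Doubly Robust Estimation\\ for General Target Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
\citet{BN21} assess a causal model by its Kullback--Leibler risk in a target population, such as the treated, and fit it with a doubly robust estimator that is usually regarded as efficient. We determine how far this risk can be lowered when all that is known is that one of the two working models is correct. We assume smooth parametric working models of fixed dimension and propensity scores bounded away from zero. The risk is asymptotic, and is maximized near a distribution at which both working models hold, over a neighborhood in which either may fail. The risk of the doubly robust estimator has the form $T_0+T_1+T_2$, where $T_0+T_1$ and $T_0+T_2$ are the bounds under the two working models separately. We show that the minimax risk is $T_0$ plus the minimax risk for a normal mean in a union of two orthogonal subspaces, and that it exceeds $T_0+\max(T_1,T_2)$ by at most $\min(T_1,T_2)/2$. Hence the doubly robust estimator is not minimax, even for a scalar parameter, unless $T_1T_2=0$, as happens when the target is the whole population. A corrected estimator attains the bound within any prescribed tolerance and is asymptotically no worse when only one working model holds. If the effective dimension is at least four, the minimax risk equals $T_0+\max(T_1,T_2)$, so that double robustness costs nothing, and four cannot be replaced by three. The risk of the doubly robust estimator can be reduced by a factor arbitrarily close to two in an example, and never by more.

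\medskip
\noindent
Keywords: Average treatment effect on the treated; Kullback--Leibler risk; Lower bound; Non-convex tangent cone; Propensity score analysis; Stein effect
\end{abstract}

\section{Introduction}
\label{sec1}
Suppose that each unit receives one of several treatments and that the confounding variables are observed. Confounding can be removed through a model for the assignment or through a model for the outcome, and a doubly robust estimator is consistent when either model is correct \citep{SRR99}. \citet{BN21} develop information criteria in this setting. Their target is a population in which the $k$-th treatment group is multiplied by a constant $d^{(k)}$, which covers the treated and the untreated as well as the whole population. They judge a fitted marginal model by its Kullback--Leibler risk in that population, and their main criterion is built for the doubly robust estimator, which they describe as locally efficient. We ask how much smaller the risk can be made, by model selection or by any other means, without giving up double robustness.

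As an example, let $t_i\in\{0,1\}$ indicate treatment, let $y_i$ be a binary outcome, and let $\theta$ be the mean outcome that the treated would have had without treatment. Write $\hat e_i$ for the fitted propensity score and $\hat b_i$ for the fitted mean of the untreated outcome. The doubly robust estimator solves
\begin{align}
\sum_{i=1}^N\Big\{\hat e_i(\hat b_i-\theta)+(1-t_i)\frac{\hat e_i}{1-\hat e_i}(y_i-\hat b_i)+(t_i-\hat e_i)(\hat b_i-\theta)\Big\}=0 .
\label{intro}
\end{align}
The first term trusts both models. The second repairs a wrong outcome model, and is only noise if that model is correct. The third repairs a wrong assignment model, and is only noise if that model is correct. Thus the premise of double robustness implies that one of the two repairs is always unnecessary, yet the estimator pays for the variance of both. When the target is the whole population the third term is absent, and the issue does not arise.

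The existing theory suggests that both variances must be paid. For the effect on the treated, \citet{Hah98} and \citet{CHT08} showed that knowing or modeling the propensity score lowers the efficiency bound. \citet{ST18}, the work closest to ours, showed that the estimator attaining the lower of the bounds is in general not doubly robust, whereas their doubly robust estimators attain the nonparametric bound. Among regular estimators this cannot be improved, because the tangent spaces of the two models together span the nonparametric tangent space (\citealt{RR01}; \citealt[Theorem 25.20]{vdV98}). However, the tangent cone of the union of the models is not convex, so the usual local asymptotic minimax theorem does not extend this bound to all estimators. The role of convexity in that theorem was examined by \citet{vdV89}.

We find the bound for all estimators, under the smoothness and overlap conditions of Section \ref{sec2}. Where both working models hold, the doubly robust estimator has risk $T_0+T_1+T_2$, with $T_1$ and $T_2$ contributed by the two repairs. Put $\Tmax=\max(T_1,T_2)$ and $\Tmin=\min(T_1,T_2)$. The local asymptotic minimax risk over the union is $T_0+r$, where $r$ is the value of a finite-dimensional Gaussian problem, and
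\begin{align*}
\Tmax\le r\le \Tmax+c_k\Tmin,\qquad \tfrac12>c_1\ge c_2\ge c_3>0=c_4 .
\end{align*}
Here $k=1$ is always allowed, and a larger $k$ is allowed when the covariance matrices of both repairs have effective rank at least $k$. The constants $c_k$ cannot be reduced. So more than half of the smaller variance can always be removed, and all of it can be removed from effective dimension four on.

This improvement is not superefficiency, since it holds uniformly over a neighborhood in the union that does not shrink with $N$. It also differs from the usual Stein effect \citep{JS61,Geo86,Han16}, which needs three dimensions and leaves the maximum risk unchanged. \citet{Bic84} and \citet{AKS23} study the compromise with one doubtful restriction, where a gain for a scalar parameter has to be paid for by a larger maximum risk. We have two doubtful restrictions and know that one holds. \citet{TCR25} also modify the doubly robust estimator nonlinearly, in order to limit the damage when both models fail. \citet{LMR26} prove asymptotic inadmissibility of first-order estimators of quadratic functionals in structure-agnostic models, where the gain comes from removing a bias of order at least $N^{-1/2}$. In our setting the estimator to be improved has no asymptotic bias.

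Section \ref{sec2} introduces the model and the risk, and decomposes the doubly robust estimator. Section \ref{sec3} analyzes the Gaussian problem. In Section \ref{sec4} we derive the lower bound for the causal problem and construct an estimator that approaches it. Section \ref{sec5} gives examples, Section \ref{sec6} treats a scalar contrast and the penalty term of a criterion, and Section \ref{sec7} concludes.

\section{Preparation}
\label{sec2}
\subsection{Model and risk function}
We observe $N$ independent copies of $u=(z,t,y)$. Here $z$ collects the confounding variables, $t=(t^{(1)},\ldots,t^{(H)})$ indicates the treatment received, and $y=\sum_ht^{(h)}y^{(h)}$ is the observed outcome. A distribution $P$ of $u$ has three factors: the law of $z$, the propensity scores $e_P^{(h)}(z)$, and the conditional densities $p_P^{(h)}(y\mid z)$ in each group. We assume ignorable assignment, so that $p_P^{(h)}$ is also the conditional density of the potential outcome $y^{(h)}$, and we assume $e_P^{(h)}\ge\epsilon$ for a fixed $\epsilon>0$.

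The working models are $e^{(h)}(z;\alpha)$ and $p^{(h)}(y\mid z;\beta)>0$. Let $\M_1$ be the set of $P$ for which the assignment model is correct, let $\M_2$ be the set for which the outcome model is correct, and let $\M=\M_1\cup\M_2$. In each case the other two factors of $P$ are unrestricted.

The marginal model is $f(y^{(h)}\mid x^{(h)};\theta)$ with $\theta\in\Theta\subset\mathbb R^p$, where $x^{(h)}$ is a function of $z$. As with any candidate in model selection, we do not assume that it is correct. For constants $d^{(k)}\ge0$, put $\omega_P=\sum_kd^{(k)}e_P^{(k)}$ and
\begin{align*}
\Lambda_P(\theta)=\sum_{h=1}^H\E_P\Big\{t^{(h)}\frac{\omega_P(z)}{e_P^{(h)}(z)}\log f(y\mid x^{(h)};\theta)\Big\},\qquad
D_N(\theta,P)=2N\{\Lambda_P(\theta_P)-\Lambda_P(\theta)\},
\end{align*}
where $\theta_P$ maximizes $\Lambda_P$. The expectation of $D_N$ at an estimator is its excess Kullback--Leibler risk in the target population, on the scale of AIC. \citet{BN21} weight by the limit of the fitted weights. Their risk agrees with ours up to an additive constant on $\M_1$. We keep the true weights on $\M_2$ too, so that the target population does not depend on a wrong working model.

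Let $g^{(h)}(z;\theta,\beta)$ be the expectation of $\log f(y\mid x^{(h)};\theta)$ under $p^{(h)}(y\mid z;\beta)$. We call $P_0\in\M$ a \emph{regular point} if the following conditions hold, and we write $\E_0$ for expectation under $P_0$.
\begin{itemize}
\item[(C1)] The parameters $\theta,\alpha,\beta$ range over compact convex sets, and $e^{(h)}(z;\alpha)\ge2\epsilon$. The functions $t^{(h)}\log f$, $t^{(h)}\log p^{(h)}$, $\log e^{(h)}$ and $g^{(h)}$ are three times continuously differentiable in the parameters. They and these derivatives are dominated by a function of $u$ with all moments finite under $P_0$. The integrals over $y$ of $p^{(h)}$ and $p^{(h)}\log f$ may be differentiated twice under the integral sign.
\item[(C2)] The function $\Lambda_{P_0}$ and the expected log-likelihoods of the two working models have unique maximizers $\theta_0,\alpha_0,\beta_0$. These are interior points with nonsingular Hessians.
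\item[(C3)] If $P_0\in\M_1\cap\M_2$, the likelihood ratio $\sum_ht^{(h)}p^{(h)}(y\mid z;\beta)/p^{(h)}(y\mid z;\beta_0)$ is differentiable at $\beta_0$ as a map into $L^2(P_0)$.
\end{itemize}

Let $\mathcal U_\delta=\{P\in\M:\E_0(dP/dP_0-1)^2\le\delta\}$. For a sequence of estimators $\tilde\theta$ with values in $\Theta$, define
\begin{align}
\R(\tilde\theta;P_0)=\lim_{C\to\infty}\ \lim_{\delta\to0}\ \limsup_{N\to\infty}\ \sup_{P\in\mathcal U_\delta}\E_P\min\{C,D_N(\tilde\theta,P)\}.
\label{risk}
\end{align}
The truncation at $C$ means that we work with weak limits, as \citet{BN21} do. Note that $N$ tends to infinity while the neighborhood is fixed.

We write $P_N\to P_0$ if $P_N\in\mathcal U_{\delta_N}$ for some $\delta_N\to0$, however slowly. By a diagonal argument, the inner limits in \eqref{risk} equal the supremum, over all such sequences, of $\limsup_N\E_{P_N}\min\{C,D_N(\tilde\theta,P_N)\}$.

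\subsection{Decomposition of doubly robust estimation}
Put $d_t=\sum_kd^{(k)}t^{(k)}$, $\omega=\sum_kd^{(k)}e^{(k)}(z;\alpha)$ and $w^{(h)}=\omega/e^{(h)}(z;\alpha)$. Let $\hat\alpha$ and $\hat\beta$ be the maximum likelihood estimators. The doubly robust estimator $\DR$ maximizes the sample sum of
\begin{align*}
M(u;\theta,\alpha,\beta)=\sum_{h=1}^H\big\{t^{(h)}w^{(h)}\log f(y\mid x^{(h)};\theta)+(d_t-t^{(h)}w^{(h)})g^{(h)}\big\}
\end{align*}
at $(\hat\alpha,\hat\beta)$. The gradient $m=\partial_\theta M$ is the estimating function of \citet{BN21}. As in \eqref{intro}, it splits as $m=m_0+m_1+m_2$ with
\begin{align*}
m_0=\omega\sum_h\partial_\theta g^{(h)},\quad
m_1=\sum_ht^{(h)}w^{(h)}\partial_\theta\{\log f(y\mid x^{(h)};\theta)-g^{(h)}\},\quad
m_2=(d_t-\omega)\sum_h\partial_\theta g^{(h)} .
\end{align*}
Let $\alpha_P,\beta_P$ maximize the expected log-likelihoods under $P$, and write $\gamma_P=(\theta_P,\alpha_P,\beta_P)$ and $\hat\gamma=(\DR,\hat\alpha,\hat\beta)$. Conditioning on $z$, or on $(z,t)$, gives $\E_PM(u;\theta,\alpha_P,\beta_P)=\Lambda_P(\theta)$ on $\M$, and
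\begin{align}
\E_Pm_2(u;\gamma_P)=0\ \text{ on }\M_1,\qquad \E_Pm_1(u;\gamma_P)=0\ \text{ on }\M_2 .
\label{cross}
\end{align}

Let $P_0$ be a regular point and $P_N\to P_0$. By (C1) and the Cauchy--Schwarz inequality, expectations under $P_N$ of the dominated functions and their products converge to those under $P_0$, uniformly in the parameters. Hence $\gamma_{P_N}\to\gamma_{P_0}$ by (C2), and $\Lambda_{P_N}\to\Lambda_{P_0}$ uniformly together with two derivatives. With $A=-\partial^2_\theta\Lambda_{P_0}(\theta_0)$, it follows that
\begin{align}
\sup_{\theta\in\Theta}\big|\min\{C,D_N(\theta,P_N)\}-\min\{C,N|A^{1/2}(\theta-\theta_{P_N})|^2\}\big|\to0 .
\label{quad}
\end{align}
Define
\begin{align*}
Z_N=N^{1/2}A(\DR-\theta_{P_N}),\quad X_N=N^{-1/2}\sum_im_1(u_i;\hat\gamma),\quad Y_N=N^{-1/2}\sum_im_2(u_i;\hat\gamma),
\end{align*}
and put $a_N=N^{1/2}\E_{P_N}m_1(u;\gamma_{P_N})$ and $b_N=N^{1/2}\E_{P_N}m_2(u;\gamma_{P_N})$. These two sequences need not be bounded. The uniform law of large numbers gives $\hat\gamma-\gamma_{P_N}\to0$ in probability. Expanding the estimating equations, $X_N$ and $Y_N$ around $\gamma_{P_N}$ and applying Lyapunov's theorem shows that $(Z_N,X_N-a_N,Y_N-b_N)$ is asymptotically centered normal. Its covariance matrix $\Omega$ is given by the sandwich formula at $P_0$. The sample version $\hat\Omega$ of that formula and $\hat A=-N^{-1}\sum_i\partial_\theta m(u_i;\hat\gamma)$ are consistent.

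Suppose now that $P_0\in\M_1\cap\M_2$. Let $S_\alpha,S_\beta$ be the scores of the working models, and let $\Pi_\alpha,\Pi_\beta$ be the projections in $L^2(P_0)$ onto their spans. The mean of $m_1$ is zero for all $(\theta,\alpha)$ when $\beta=\beta_0$, and $\E_0\partial_\beta m_1=-\E_0(m_1S_\beta')$. The mean of $m_2$ is zero for all $(\theta,\beta)$ when $\alpha=\alpha_0$, and $\E_0\partial_\alpha m_2=-\E_0(m_2S_\alpha')$. Double robustness gives $\E_0\partial_\alpha m=0$ and $\E_0\partial_\beta m=0$. Therefore the influence functions of $Z_N$, $X_N$ and $Y_N$ are $m=\phi_0+\phi_1+\phi_2$, $\phi_1$ and $\phi_2$, where
\begin{align}
\phi_0=m_0+\Pi_\beta m_1+\Pi_\alpha m_2,\qquad \phi_1=m_1-\Pi_\beta m_1,\qquad \phi_2=m_2-\Pi_\alpha m_2 .
\label{phi}
\end{align}
Here $m_0$ is a centered function of $z$. The functions $m_2$ and $S_\alpha$ depend on $(z,t)$ and are centered given $z$, while $m_1$ and $S_\beta$ are centered given $(z,t)$. So $\phi_0,\phi_1,\phi_2$ are uncorrelated. We put
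\begin{align*}
V_j=\E_0(\phi_j\phi_j'),\qquad T_j=\tr(A^{-1}V_j)\qquad(j=0,1,2),
\end{align*}
and record what has been shown.

\begin{lemma}
\label{lem1}
Let $P_0$ be a regular point and $P_N\to P_0$. For each $N$, either $a_N=0$ or $b_N=0$. Moreover, $(Z_N,X_N-a_N,Y_N-b_N)$ converges in law to $\Nor(0,\Omega)$, and $(\hat A,\hat\Omega)$ converges in probability to $(A,\Omega)$. If $P_0\in\M_1\cap\M_2$, then
\begin{align}
\Omega=\begin{pmatrix}V_0+V_1+V_2&V_1&V_2\\V_1&V_1&0\\V_2&0&V_2\end{pmatrix}
\label{block}
\end{align}
and $\R(\DR;P_0)=T_0+T_1+T_2$.
\end{lemma}

\section{Gaussian limit problem}
\label{sec3}
\subsection{Basic properties}
\label{sec3_1}
Let $X\sim\Nor(\mu,I_p)$ and $Y\sim\Nor(\nu,I_p)$ be independent, where it is known that $\mu=0$ or $\nu=0$. For $\lambda,\kappa\in[0,\infty)^p$, define
\begin{align}
r(\lambda,\kappa)=\inf_{\hat\mu,\hat\nu}\ \sup_{\mu=0\text{ or }\nu=0}\E\sum_{i=1}^p\{\lambda_i(\hat\mu_i-\mu_i)^2+\kappa_i(\hat\nu_i-\nu_i)^2\}.
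\label{rdef}
\end{align}
In this section $T_1=\sum_i\lambda_i$ and $T_2=\sum_i\kappa_i$, and other symbols are local to it. Coordinates of weight zero may be discarded. Indeed, replacing them by independent standard normal variables and averaging does not increase the maximum risk.

We first relate \eqref{rdef} to the estimation of a sum. Let $\Sigma_1,\Sigma_2$ be covariance matrices with eigenvalues $\lambda,\kappa$. Write $\Sigma_j=L_jL_j'$ with $L_1'L_1=\mathrm{diag}(\lambda)$ and $L_2'L_2=\mathrm{diag}(\kappa)$, and consider estimating $\vartheta=L_1\mu+L_2\nu$ under squared error. By averaging over the sign changes of $X$ and $Y$, we may assume in \eqref{rdef} that $\hat\mu$ is odd in $X$ and even in $Y$, and that $\hat\nu$ is even in $X$ and odd in $Y$. The cross term $(\hat\mu-\mu)'L_1'L_2(\hat\nu-\nu)$ is then odd in $Y$ if $\nu=0$, and odd in $X$ if $\mu=0$. Hence $L_1\hat\mu+L_2\hat\nu$ has the same risk as $(\hat\mu,\hat\nu)$.

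Conversely, an estimator $\delta$ of $\vartheta$ may be assumed odd in $(X,Y)$. Its even and odd parts in $Y$, say $\delta_1$ and $\delta_2$, have the parities just described. So its risk is $\E|\delta_1-L_1\mu|^2+\E|\delta_2-L_2\nu|^2$. Applying the Moore--Penrose inverses of $L_1,L_2$ to $\delta_1,\delta_2$ gives a pair with no larger risk. The two problems thus have the same minimax risk.

Next, let $r'$ exceed the Bayes risks for $\vartheta$ of all finitely supported priors. For a finite set of parameters containing the origin, the minimax theorem for finite parameter sets gives an estimator with risk at most $r'$ on that set. All such estimators form a bounded convex subset of $L^2\{\Nor(0,I_{2p})\}$, which is closed by Fatou's lemma and hence weakly compact. These subsets have the finite intersection property as the finite set and $r'$ vary. An estimator in their intersection has maximum risk at most the supremum of the Bayes risks, and so it is minimax.

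Finally, we regularize a minimax estimator. Write $\zeta=(X',Y')'$ and $L=(L_1,L_2)$, and project the estimator onto the ball with center $L\zeta$ and radius $K$. If $|L\zeta-\vartheta|\le K$ the loss does not increase, and otherwise it is at most $4|L\zeta-\vartheta|^2$. The resulting estimator $\delta$ therefore has maximum risk at most $r(\lambda,\kappa)+o(1)$ as $K\to\infty$. Let $s=(1+\eta)^{1/2}$ with $\eta>0$, and let $\xi$ be an independent standard normal vector. Since the parameter set is a cone, Jensen's inequality shows that the average over $\xi$ of $s\,\delta\{(\zeta+\eta^{1/2}\xi)/s\}$ has maximum risk at most $1+\eta$ times that of $\delta$. This average differs from $L\zeta$ by a Gaussian convolution of a bounded function.

Call a function \emph{tame} if it and its derivatives of every order are bounded. After discarding the coordinates of weight zero, $\zeta$ is a linear function of $(L_1X,L_2Y)$. We have proved the following, where for the last sentence the function is composed with the projections onto the ranges of $\Sigma_1$ and $\Sigma_2$.

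\begin{lemma}
\label{lem2}
Let $U\sim\Nor(a,\Sigma_1)$ and $W\sim\Nor(b,\Sigma_2)$ be independent, where $a$ and $b$ lie in the ranges of $\Sigma_1$ and $\Sigma_2$, and $a=0$ or $b=0$. The minimax risk for $a+b$ under squared error is $r(\lambda,\kappa)$. It is attained, and it is the supremum of the Bayes risks of finitely supported priors. It is approached by estimators $U+W-G(U,W)$ with $G$ tame, even if $a$ and $b$ are allowed to leave the ranges.
\end{lemma}

\subsection{Reduction to equal weights}
\label{sec3_2}
The function $r$ is nondecreasing in each weight, positively homogeneous, and invariant under separate permutations of $\lambda$ and $\kappa$. The estimator $(X,Y)$ gives $r\le T_1+T_2$. Since $X$ is minimax when $\nu=0$ is known, and $Y$ when $\mu=0$ is known, we have $r\ge\Tmax$.

It is also subadditive, by an averaging device that goes back to \citet{Bha66}. Given estimators for two sets of weights, average them coordinate by coordinate in proportion to the weights. By convexity, the loss for the sum of the weights is at most the sum of the two losses. Thus $r$ is convex and Lipschitz continuous.

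Let $1_k$ be the vector of $k$ ones, and define
\begin{align*}
c_k=r(1_k,1_k)/k-1\ge0 .
\end{align*}
Suppose that $T_1\ge T_2>0$, and that $k\lambda_i\le T_1$ and $k\kappa_i\le T_2$ for all $i$. Then $k\lambda/T_1$ and $k\kappa/T_2$ belong to $\{v\in[0,1]^p:\sum_iv_i=k\}$, whose extreme points are the indicators of sets of size $k$. Convexity gives $r(\lambda/T_1,\kappa/T_2)\le1+c_k$, and so
\begin{align}
r(\lambda,\kappa)\le T_2\,r(\lambda/T_1,\kappa/T_2)+r\{(1-T_2/T_1)\lambda,0\}\le T_1+c_kT_2 .
\label{reduce}
\end{align}
Taking $\lambda=\kappa=1_{k+1}$ shows that $c_{k+1}\le c_k$. It remains to study $c_1$, $c_3$ and $c_4$.

\subsection{Case of one dimension}
Let $p=1$ and $\vartheta=\mu+\nu$. Then $S=X+Y\sim\Nor(\vartheta,2)$ and $D=X-Y\sim\Nor(\pm\vartheta,2)$ are independent. We keep whichever of $X$ and $Y$ is larger in absolute value and subtract $0.4$ from its magnitude, that is, we use
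\begin{align*}
\delta=\mathrm{sgn}(S)\{(|S|+|D|)/2-0.4\}.
\end{align*}
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $v=\vartheta/\sqrt2$. We have $\E\,\mathrm{sgn}(S)=2\Phi(v)-1$ and $\E|S|=\E|D|=\vartheta\{2\Phi(v)-1\}+2\sqrt2\varphi(v)$. Expanding the square shows that the risk is $1+F(v)$, where
\begin{align*}
F(v)=4v^2\Phi(v)\Phi(-v)+4\varphi(v)^2-1.6\sqrt2\,\varphi(v)+0.16 .
\end{align*}
This function is even, and its derivative is $v\varphi(v)B(v)$ with
\begin{align*}
B(v)=8\Phi(v)\Phi(-v)/\varphi(v)-4[v\{2\Phi(v)-1\}+2\varphi(v)]+1.6\sqrt2 .
\end{align*}
The expression in square brackets has derivative $2\Phi(v)-1$. The first term decreases on $v>0$ because of the identity $\Phi(v)\Phi(-v)=\pi^{-1}\int_0^1e^{-v^2(1+s^2)/2}(1+s^2)^{-1}ds$ \citep{Owe56}. So $B$ decreases on $v>0$.

The values $\Phi(-1.45)=0.073529$, $\varphi(1.45)=0.139431$, $\Phi(-1.5)=0.066807$ and $\varphi(1.5)=0.129518$, correct to six decimals, give $0<B(1.45)<0.11$, $B(1.5)<0$ and $F(1.45)<0.496$. Since $v\varphi(v)<1/4$, we obtain
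\begin{align}
c_1\le\sup_vF(v)<0.496+0.05\times0.25\times0.11<1/2 .
\label{c1}
\end{align}

Some price must be paid in one dimension. Suppose that $\lambda\ge\kappa>0$ and $r(\lambda,\kappa)=\lambda$. A minimax estimator in Lemma \ref{lem2} then has risk at most $\lambda$ when $b=0$. The observation is admissible for a scalar normal mean \citep{HL51} and the loss is strictly convex, so this estimator equals $U$ almost everywhere. Its risk is then unbounded when $a=0$, a contradiction.

\subsection{Case of three dimensions}
Let $p=3$, and let $\varphi$ now be the density of $\Nor(0,I_3)$. Choose one of $\mu,\nu$ by a fair coin, draw it from a prior with finite second moment, and set the other to zero. Let $\psi$ be the convolution of that prior with $\varphi$, and put $\ell=\psi/\varphi$.

If the coin were observed, the posterior mean would be $\nabla\log\ell$, and the Bayes risk would be $3-I(\psi)$ with $I(\psi)=\int|\nabla\psi|^2/\psi$ \citep{Bro71}. The posterior probability that $\mu$ was chosen is $\ell(X)/\{\ell(X)+\ell(Y)\}$. Decomposing the posterior variance according to the coin, we find that the Bayes risk is $3-I(\psi)+J(\psi)$, where
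\begin{align}
J(\psi)=\iint\varphi(x)\varphi(y)\frac{\ell(x)\ell(y)}{\ell(x)+\ell(y)}\,\frac{|\nabla\log\ell(x)|^2+|\nabla\log\ell(y)|^2}{2}\,dx\,dy .
\label{Jdef}
\end{align}
Both $I$ and $J$ are homogeneous of degree one, so the sign of $J-I$ does not depend on the normalization of $\psi$.

We use $\psi_\eta(x)=\int_\eta^1e^{-v|x|^2/8}dv$. For $0<\eta<1$ this is proportional to a mixture of centered normal densities with variances $4/v>1$, and so it comes from a proper prior. By the Cauchy--Schwarz inequality, $|\nabla\psi_\eta|^2/\psi_\eta$ is at most $\int_0^1(v^2|x|^2/16)e^{-v|x|^2/8}dv$, which is integrable on $\mathbb R^3$. Hence $I(\psi_\eta)\to I(\psi_0)$ as $\eta\to0$, while $\liminf J(\psi_\eta)\ge J(\psi_0)$ by Fatou's lemma. To prove $c_3>0$, it is enough to show that $J(\psi_0)>I(\psi_0)$.

Write $\psi_0(x)=q(|x|^2/8)$ with $q(s)=(1-e^{-s})/s$. In polar coordinates,
\begin{align}
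I(\psi_0)&=8^{3/2}\pi\int_0^\infty\Big\{\frac{1-e^{-s}}{s^{3/2}}-\frac{2e^{-s}}{s^{1/2}}+\frac{s^{1/2}e^{-2s}}{1-e^{-s}}\Big\}ds\notag\\
&=4(2\pi)^{3/2}\sum_{n\ge2}n^{-3/2}<6.46\,(2\pi)^{3/2}.
\label{Ibound}
\end{align}
Here the first two terms cancel, as each integrates to $2\sqrt\pi$, and the series equals $1.6123\ldots$.

For $J$, we have $\nabla\log\ell(x)=\varkappa(|x|^2)x$, where $\varkappa(a)=1-\E(v)/4$ and $v$ has density proportional to $e^{-va/8}$ on $[0,1]$. Thus $\varkappa(0)=7/8$, and the derivative of $\varkappa$ is $\mathrm{Var}(v)/32$. With $b=a/16$, this variance is $(b^{-2}-\sinh^{-2}b)/4$. It is at most $1/12$, because the power series gives $(1-b^2/3)\sinh^2b\le b^2$. Therefore
\begin{align*}
7/8\le\varkappa(a)\le\bar\varkappa(a)=7/8+a/384 .
\end{align*}

Put $|x|^2=s(1+v)$ and $|y|^2=s(1-v)$, with $s>0$ and $|v|<1$. After integrating over angles, $dx\,dy$ becomes $2(2\pi)^2s^2(1-v^2)^{1/2}ds\,dv$. Write
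\begin{align*}
\frac{\ell(x)\ell(y)}{\ell(x)+\ell(y)}=\frac{\{\ell(x)\ell(y)\}^{1/2}}{2\cosh\Delta},\qquad
\Delta=\frac12\log\frac{\ell(x)}{\ell(y)}=\frac14\int_{s(1-v)}^{s(1+v)}\varkappa(a)\,da .
\end{align*}
Then $|\Delta|\le\bar\varkappa(s)s|v|/2$. The last factor in \eqref{Jdef} is at least $49s/64$. Since $q$ is log-convex, $\varphi(x)\varphi(y)\{\ell(x)\ell(y)\}^{1/2}\ge(2\pi)^{-3/2}e^{-s/2}q(s/8)$. Altogether,
\begin{align}
J(\psi_0)\ge\frac{49}{64}(2\pi)^{1/2}\int_0^\infty s^3e^{-s/2}q(s/8)\int_{-1}^1\frac{(1-v^2)^{1/2}}{\cosh\{\bar\varkappa(s)sv/2\}}\,dv\,ds .
\label{J1}
\end{align}

The functions $1/\cosh b$ and $(1+b^2/4)^{-2}$ both integrate to $\pi/2$ over $b>0$. Their difference changes sign once, from positive to negative, since $\cosh b-(1+b^2/4)^2=b^4(-1/48+b^2/6!+b^4/8!+\cdots)$. So the difference has a nonnegative integral against any bounded nonincreasing function. Hence, for $c>0$,
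\begin{align*}
\int_{-1}^1\frac{(1-v^2)^{1/2}}{\cosh(cv)}\,dv\ge\int_{-1}^1\frac{(1-v^2)^{1/2}}{(1+c^2v^2/4)^2}\,dv=\frac{\pi}{(4+c^2)^{1/2}} .
\end{align*}
Define $W_l=\int_0^\infty s^le^{-s/2}q(s/8)\,ds=8\Gamma(l)\{2^l-(8/5)^l\}$. Substituting in \eqref{J1} and applying Jensen's inequality to the power $-1/2$, we get
\begin{align*}
\frac{J(\psi_0)}{(2\pi)^{3/2}}
&\ge\frac{49}{64}\int_0^\infty s^{5/2}e^{-s/2}q(s/8)\Big\{\frac{16}{s}+\bar\varkappa(s)^2s\Big\}^{-1/2}ds\\
&\ge\frac{49}{64}W_{5/2}^{3/2}\Big(16W_{3/2}+\frac{49}{64}W_{7/2}+\frac{7}{1536}W_{9/2}+\frac{W_{11/2}}{384^2}\Big)^{-1/2}.
\end{align*}
The closed form gives $W_{5/2}>25.7$, $W_{3/2}<5.71$, $W_{7/2}<163.1$, $W_{9/2}<1335$ and $W_{11/2}<13400$. The sum in parentheses is then less than $222.5$, and $J(\psi_0)>6.68\,(2\pi)^{3/2}$. Comparing with \eqref{Ibound}, we conclude that
\begin{align}
c_3>0 .
\label{c3}
\end{align}

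\subsection{Case of four dimensions}
Let $p=4$. Put $R=(|X|^2+|Y|^2)/2$, $v=|Y|^2/(2R)$, $q=3v^2-2v^3$ and $\xi=1/(R+14)$, and consider
\begin{align*}
\hat\mu=(1-q)(1-2\xi)X,\qquad\hat\nu=q(1-2\xi)Y .
\end{align*}
This estimator is symmetric in $X$ and $Y$, so we may take $\nu=0$. We show that its risk is at most $4$.

We use the Poisson representation, as in \citet{JS61}. Let $j$ be Poisson with mean $|\mu|^2/2$, and put $n=j+4$. Given $j$, the variables $|X|^2/2$ and $|Y|^2/2$ are independent gamma variables with shapes $j+2$ and $2$. So $R$ is gamma with shape $n$, and $v$ is an independent $\mathrm{Beta}(2,n-2)$ variable. For a bounded function $F$ of $(|X|,|Y|)$ we have $\E(\mu'XF)=2\E(jF)$, as is seen by differentiating $\E F$ along the ray through $\mu$ in both representations. The risk is therefore $2\E(\rho_n)$, where, with expectations now conditional on $j$,
\begin{gather*}
\rho_n=A_n\E\{R(1-2\xi)^2\}-2jB_n\E(1-2\xi)+j,\\
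A_n=\E\{(1-v)(1-q)^2+vq^2\},\qquad B_n=\E(1-q).
\end{gather*}
Write $(n)_l=n(n+1)\cdots(n+l-1)$. From $\E(v^l)=(l+1)!/(n)_l$ we obtain
\begin{align*}
A_n=1-\frac2n-\frac{36}{(n)_2}+\frac{240}{(n)_3}+\frac{600}{(n)_4}-\frac{8640}{(n)_5}+\frac{20160}{(n)_6},\qquad
B_n=1-\frac{18}{(n)_2}+\frac{48}{(n)_3}.
\end{align*}

We have $\E(R\xi)=1-14\E\xi$, and integration by parts gives $\E(R\xi^2)=(n+14)\E\xi-1$. Hence
\begin{align*}
\rho_n=(n-8)A_n-2jB_n+j+4\{(n+28)A_n+jB_n\}\E\xi .
\end{align*}
As functions of $R$, the variable $\xi$ is decreasing and $R\xi$ is increasing and concave. So $\E(R\xi^2)\le\E(R\xi)\E\xi\le n\E\xi/(n+14)$. This yields $\E\xi\le(n+14)/Q$ with $Q=n^2+27n+196$. Substituting this bound and $j=n-4$, we find
\begin{align*}
Q(2-\rho_n)&\ge(6-n)Q+(n-4)(2n^2+50n+336)B_n-n(n^2+23n+148)A_n\\
&=\frac{8}{(n)_6}\big(7n^6-3n^5-983n^4-741n^3+73912n^2+118608n-120960\big).
\end{align*}
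For $n\ge4$ we have $3n^5\le n^6$, $741n^3\le186n^4$ and $118608n\ge120960$. The polynomial is thus at least $n^2(6n^4-1169n^2+73912)$, which is positive because $1169^2<24\times73912$. So $\rho_n<2$ for every $n\ge4$, and
\begin{align}
c_4=0 .
\label{c4}
\end{align}

Suppose finally that $\Tmax>0$ and that no entry of $\lambda$ or $\kappa$ exceeds $\Tmax/4$. Then $p\ge4$, and the entries of the vector with the smaller sum can be raised, within the same limit, until its sum is $\Tmax$. Monotonicity, \eqref{reduce} and \eqref{c4} give $r\le\Tmax$. The next theorem collects the results of this section.

\begin{theorem}
\label{th1}
The constants $c_k$ satisfy $1/2>c_1\ge c_2\ge c_3>0=c_4=c_5=\cdots$, and the following statements hold for all $\lambda,\kappa\in[0,\infty)^p$.
\begin{itemize}
\item[(i)] Let $k$ be a positive integer with $k\max_i\lambda_i\le T_1$ and $k\max_i\kappa_i\le T_2$; the value $k=1$ always qualifies. Then
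\begin{align*}
\Tmax\le r(\lambda,\kappa)\le\Tmax+c_k\Tmin,
\end{align*}
with equality on the right when $\lambda=\kappa$ is a multiple of $1_k$.
\item[(ii)] If $\Tmax\ge4\max_i\max(\lambda_i,\kappa_i)$, then $r(\lambda,\kappa)=\Tmax$. This is false with $3$ in place of $4$.
\item[(iii)] If $p=1$ and $\Tmin>0$, then $r(\lambda,\kappa)>\Tmax$.
\end{itemize}
\end{theorem}

\section{Local asymptotic minimax risk}
\label{sec4}
From now on $\lambda$ and $\kappa$ are the eigenvalues of $A^{-1}V_1$ and $A^{-1}V_2$, so the two meanings of $T_1$ and $T_2$ agree. We call $\Tmax/\max_i\max(\lambda_i,\kappa_i)$ the \emph{effective dimension}.

\subsection{Lower bound}
\label{sec4_1}
Let $P_0\in\M_1\cap\M_2$ be a regular point. Take $v=(v_0,v_1,v_2)\in\mathbb R^{3p}$ with $v_1=0$ or $v_2=0$, and put $\sigma_v=\sum_jv_j'\phi_j$. By \eqref{phi}, the components of $\sigma_v$ belonging to the laws of $z$, of $t$ given $z$, and of $y$ given $(z,t)$ are
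\begin{align*}
v_0'm_0,\qquad v_0'\Pi_\alpha m_2+v_2'\phi_2,\qquad v_0'\Pi_\beta m_1+v_1'\phi_1 .
\end{align*}
If $v_2=0$, the second component equals $c'S_\alpha$ for some $c$, and we replace $\alpha_0$ by $\alpha_0+N^{-1/2}c$. Otherwise $v_1=0$, the third component equals $c'S_\beta$ for some $c$, and we replace $\beta_0$ by $\beta_0+N^{-1/2}c$. Each of the two remaining factors of $P_0$ is multiplied by $1+N^{-1/2}s_N$, where $s_N$ is its component truncated at $\pm N^{1/8}$ and conditionally recentered.

For large $N$ this defines a distribution $P_{N,v}\in\M$. By (C1) and (C3),
\begin{align*}
dP_{N,v}/dP_0=1+N^{-1/2}\sigma_v+o(N^{-1/2})\quad\text{in }L^2(P_0).
\end{align*}
Thus $P_{N,v}\to P_0$. The path is differentiable in quadratic mean, so under $P_0$ the log-likelihood ratio of the sample is $N^{-1/2}\sum_i\sigma_v(u_i)-\E_0\sigma_v^2/2+o_{\mathrm P}(1)$. The likelihood ratios therefore converge jointly to those of an experiment with independent observations $\Nor(V_jv_j,V_j)$, $j=0,1,2$. Expanding the population estimating equations at $\gamma_{P_0}$, and using $\E_0\partial_\alpha m=0$ and $\E_0\partial_\beta m=0$, gives
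\begin{align*}
N^{1/2}A^{1/2}(\theta_{P_{N,v}}-\theta_0)\to A^{-1/2}\E_0(m\sigma_v)=\sum_{j=0}^2A^{-1/2}V_jv_j=\vartheta_v .
\end{align*}

Take a finitely supported prior on $v$. By \eqref{quad}, the truncated loss may be replaced, with error $o(1)$, by $\min(C,|\delta-\vartheta_v|^2)$, where $\delta=N^{1/2}A^{1/2}(\tilde\theta-\theta_0)$. The Bayes risk for this loss is the expectation under $P_0$ of a Lipschitz function of finitely many likelihood ratios. These are uniformly integrable, since they and their limits have mean one. Hence the Bayes risk converges to that of the Gaussian experiment. Once $C$ exceeds the squared diameter of the set of the $\vartheta_v$, the truncation has no effect, because $\delta$ can be projected onto their convex hull.

Now make $v_0$ and $(v_1,v_2)$ independent under the prior. They are then independent under the posterior, and the Bayes risk is the sum of the Bayes risks for $A^{-1/2}V_0v_0$ and for $A^{-1/2}(V_1v_1+V_2v_2)$. By Lemma \ref{lem2}, the suprema of these over the priors are $T_0$ and $r(\lambda,\kappa)$. This proves the lower bound.

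\begin{theorem}
\label{th2}
At every regular point $P_0\in\M_1\cap\M_2$, every sequence of estimators satisfies
\begin{align*}
\R(\tilde\theta;P_0)\ge T_0+r(\lambda,\kappa)\ge\tfrac12\R(\DR;P_0).
\end{align*}
\end{theorem}

The bound covers estimators obtained after selecting among submodels of $\Theta$ by any information criterion. With $v_2=0$ throughout, the same argument gives the bound $T_0+T_1$ when the neighborhood is restricted to $\M_1$. By Lemma \ref{lem1}, that bound is attained by $\DR-N^{-1/2}\hat A^{-1}Y_N$. Likewise the minimax risk on $\M_2$ is $T_0+T_2$. So $r(\lambda,\kappa)-\Tmax$ is the price of not knowing which working model is correct.

\subsection{Attainment}
\label{sec4_2}
We construct an estimator that does not depend on $P_0$. Let $\mathcal T$ be the space of pairs $\tau=(A,\Omega)$, with $A$ positive definite of order $p$ and $\Omega$ positive semidefinite of order $3p$. For a tame function $G:\mathbb R^{2p}\to\mathbb R^p$, put
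\begin{align*}
\varrho(G,\tau)=\sup_{a=0\text{ or }b=0}\E\big|A^{-1/2}\{Z-G(a+X,b+Y)\}\big|^2,\qquad(Z,X,Y)\sim\Nor(0,\Omega).
\end{align*}
This is convex in $G$. It is continuous in $\tau$, as is seen by writing $(Z,X,Y)$ as $\Omega^{1/2}$ times a standard normal vector and using that $G$ is bounded and Lipschitz.

Let $\mathcal B$ be the closed set of $\tau$ for which $\Omega$ has the form \eqref{block}. On $\mathcal B$, the vectors $Z-X-Y$, $X$ and $Y$ are independent. By Lemma \ref{lem2}, $\varrho(G,\tau)$ can be made arbitrarily close to $r^*(\tau)=T_0+r(\lambda,\kappa)$ there. The function $r^*$ is continuous on $\mathcal B$ by Section \ref{sec3_2}.

Fix $\eta>0$, and consider the two requirements
\begin{align}
\varrho(G,\tau)\le\varrho(0,\tau),\qquad\text{and}\qquad\varrho(G,\tau)\le r^*(\tau)+\eta\ \text{ if }\tau\in\mathcal B .
\label{req}
\end{align}
Let $\mathcal B_\eta$ be the closed subset of $\mathcal B$ on which $\Tmin\ge\eta$. On its open complement in $\mathcal T$, the function $G=0$ satisfies \eqref{req}, because $r\ge\Tmax$. At a point of $\mathcal B_\eta$, Theorem \ref{th1} gives $r^*<\varrho(0,\cdot)$. So some tame $G$ satisfies both inequalities strictly at that point, and hence satisfies \eqref{req} on a neighborhood of it.

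Take a locally finite continuous partition of unity $\{\chi_l\}$ subordinate to this open cover, with associated functions $G_l$, and put $G_\tau=\sum_l\chi_l(\tau)G_l$. By convexity, $G_\tau$ satisfies \eqref{req} at $\tau$. Moreover, $G_\tau$ and its derivatives depend continuously on $\tau$ in the supremum norm. With $\hat\tau=(\hat A,\hat\Omega)$, define
\begin{align}
\hat\theta^{\eta}=\DR-N^{-1/2}\hat A^{-1}G_{\hat\tau}(X_N,Y_N).
\label{new}
\end{align}
If this is undefined or lies outside $\Theta$, we use $\DR$.

Let $P_0$ be any regular point of $\M$, let $\tau=(A,\Omega)$ be its value, and let $P_N\to P_0$. Lemma \ref{lem1} gives
\begin{align*}
N^{1/2}A(\hat\theta^\eta-\theta_{P_N})=Z_N-G_\tau(X_N,Y_N)+o_{\mathrm P}(1).
\end{align*}
By \eqref{quad}, the truncated loss is, up to $o_{\mathrm P}(1)$, a function of $(Z_N,X_N-a_N,Y_N-b_N)$ whose supremum and Lipschitz constant are bounded independently of $(a_N,b_N)$. Convergence in law is uniform over such functions, and $a_N=0$ or $b_N=0$. Therefore $\R(\hat\theta^\eta;P_0)\le\varrho(G_\tau,\tau)$, while $\R(\DR;P_0)=\varrho(0,\tau)$. Together with Theorems \ref{th1} and \ref{th2}, this gives the main result.

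\begin{theorem}
\label{th3}
For each $\eta>0$, the estimator \eqref{new} satisfies $\R(\hat\theta^\eta;P_0)\le\R(\DR;P_0)$ at every regular point of $\M$, and $\R(\hat\theta^\eta;P_0)\le T_0+r(\lambda,\kappa)+\eta$ at every regular point of $\M_1\cap\M_2$. At the latter points,
\begin{align*}
\inf_{\tilde\theta}\R(\tilde\theta;P_0)=T_0+r(\lambda,\kappa)\le\R(\DR;P_0)-(1-c_1)\Tmin,\qquad 1-c_1>\tfrac12 .
\end{align*}
In particular, $\DR$ is locally asymptotically minimax at such a point if and only if $T_1T_2=0$. If the effective dimension is at least four, the minimax risk over $\M$ equals the larger of the minimax risks over $\M_1$ and $\M_2$.
\end{theorem}

The truncated risk of $\DR$ has the same limit along every sequence $P_N\to P_0$. So the theorem compares the two estimators at each distribution, and not only at the worst one. If $\Tmin>2\eta$, then for every large $C$ there is a fixed $\delta>0$ such that, for all large $N$, the truncated risk of $\hat\theta^\eta$ is below that of $\DR$ by a fixed positive amount at every $P\in\mathcal U_\delta$. This includes distributions at which one working model is wrong by an amount that does not vanish with $N$.

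\section{Examples}
\label{sec5}
\subsection{Logistic working models}
If all $d^{(k)}$ are equal, then $d_t=\omega$ and $T_2=0$. For the whole population, Theorem \ref{th3} thus says that the maximum risk of the estimator used by \citet{BN21} cannot be improved.

Consider instead the example \eqref{intro}, with a bounded $z$ that has a density. Let the propensity score $e(z)$ and the mean $b(z)$ of the untreated outcome both be logistic in $z$, with intercepts. If the marginal model is Bernoulli with mean $\theta$, then up to a constant factor
\begin{align*}
m_1=(1-t)\frac{e}{1-e}(y-b),\qquad m_2=(t-e)(b-\theta).
\end{align*}
The scores of these two models are $(1-t)(y-b)$ and $t-e$ times affine functions of $z$. So $T_1=0$ only if $e/(1-e)$ is affine, and $T_2=0$ only if $b$ is affine. The doubly robust estimator therefore fails to be minimax whenever both slope vectors are nonzero. With a linear outcome model in the same covariates, $b$ is affine and there is no gain.

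\subsection{Sharpness of the constants}
Let $H=2$ and $(d^{(1)},d^{(2)})=(1,0)$, so that the target is the treated. Let $z=(s,z_1,z_2)$ have independent components, where $s$ is uniform on $\{1,\ldots,k\}$, $z_1$ is Bernoulli with mean $a\in(0,1/2)$, and $z_2$ is uniform on $\{-1,1\}$. For $y^{(2)}$, the marginal model is $\Nor(\theta_s,1)$ and the outcome model is $\Nor(\beta_{1s}+\beta_{2s}z_2,1)$. Both models take $y^{(1)}\sim\Nor(0,1)$. The assignment model is logistic in $z_1$, with an intercept.

Under $P_0$, let $e=e^{(1)}$ equal $a$ if $z_1=1$ and $a^2$ otherwise, let $y^{(1)}\sim\Nor(0,1)$, and let $y^{(2)}=bz_2+\varepsilon$ with standard normal $\varepsilon$. This is a regular point for suitable compact parameter sets and $\epsilon$. Let $\iota_s$ be the $s$-th unit vector and $\bar e=\E_0e$. Then $A=(\bar e/k)I_k$, and \eqref{phi} becomes
\begin{gather*}
\phi_0=\Big(ebz_2+t^{(2)}\frac{\bar e}{1-\bar e}\varepsilon\Big)\iota_s,\qquad
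\phi_1=t^{(2)}\Big(\frac{e}{1-e}-\frac{\bar e}{1-\bar e}\Big)\varepsilon\iota_s,\qquad
\phi_2=(t^{(1)}-e)bz_2\iota_s .
\end{gather*}
Each $V_j$ is a multiple of $I_k$, and $\bar eT_j/k$ equals, for $j=0,1,2$ respectively,
\begin{align*}
b^2\E_0e^2+\frac{\bar e^2}{1-\bar e},\qquad\E_0\frac{e^2}{1-e}-\frac{\bar e^2}{1-\bar e},\qquad b^2\E_0\{e(1-e)\}.
\end{align*}
Choose $b$ so that $T_1=T_2$. As $a\to0$ we have $\bar e\sim2a^2$ and $\E_0e^2\sim a^3$. Hence $b^2\sim a/2$ and $T_0/T_1=O(a)$, and
\begin{align*}
\frac{\inf_{\tilde\theta}\R(\tilde\theta;P_0)}{\R(\DR;P_0)}=\frac{T_0+(1+c_k)T_1}{T_0+2T_1}\to\frac{1+c_k}{2}.
\end{align*}
Every $c_k$ therefore occurs in a causal model. The limit is below $3/4$ for a scalar parameter. It is strictly above $1/2$ for $k\le3$, and it equals $1/2$ for $k\ge4$. In particular, the factor $1/2$ in Theorem \ref{th2} is the best possible.

\section{Extension}
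\label{sec6}
\subsection{Scalar contrast}
A treatment effect is often a contrast $c'\theta$ of a vector parameter. Replace $D_N$ in \eqref{risk} by $N$ times the squared error for $c'\theta_P$, and put $T_j^c=c'A^{-1}V_jA^{-1}c$. In Section \ref{sec4_1}, restrict each $v_j$ to the multiples of $A^{-1}c$. The limit experiment then reduces by sufficiency to three scalar observations with variances $T_j^c$, and the target is the sum of their means. In Section \ref{sec4_2}, use the scalar statistics obtained by applying $c'A^{-1}$ to $Z$, $X$ and $Y$ when choosing each $G_l$, and subtract the real-valued correction $N^{-1/2}G_{\hat\tau}(X_N,Y_N)$ from $c'\DR$. The arguments are otherwise unchanged, and Theorem \ref{th1} with $p=1$ applies.

\begin{corollary}
Let $P_0\in\M_1\cap\M_2$ be a regular point with $T_1^cT_2^c>0$. The local asymptotic minimax mean squared error for $c'\theta_P$ over $\M$ is $T_0^c+r(T_1^c,T_2^c)$, where
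\begin{align*}
\max(T_1^c,T_2^c)<r(T_1^c,T_2^c)<\max(T_1^c,T_2^c)+\tfrac12\min(T_1^c,T_2^c).
\end{align*}
The asymptotic variance of $c'\DR$ is $T_0^c+T_1^c+T_2^c$.
\end{corollary}

For the average treatment effect on the treated, the last quantity is the nonparametric efficiency bound of \citet{Hah98}.

\subsection{Correction of the penalty term}
To use $\hat\theta^\eta$ in an information criterion, one needs to estimate how much the risk has changed. Let $\dot G$ be the Jacobian matrix of $G$, and let $\Omega_{21}$ be the $2p\times p$ covariance matrix between $(X,Y)$ and $Z$. Gaussian integration by parts \citep{Ste81} gives, for every $(a,b)$,
\begin{align*}
\E|A^{-1/2}(Z-G)|^2-\E|A^{-1/2}Z|^2=\E\{G'A^{-1}G-2\tr(A^{-1}\dot G\,\Omega_{21})\},
\end{align*}
where $G$ and $\dot G$ are evaluated at $(a+X,b+Y)$. Accordingly, define
\begin{align*}
\hat\Delta=G_{\hat\tau}'\hat A^{-1}G_{\hat\tau}-2\tr(\hat A^{-1}\dot G_{\hat\tau}\hat\Omega_{21}),
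\end{align*}
evaluated at $(X_N,Y_N)$. Up to $o_{\mathrm P}(1)$ this is a bounded Lipschitz function of $(X_N,Y_N)$, so the argument preceding Theorem \ref{th3} applies to it. Write $\hat\Delta_C$ for $\hat\Delta$ truncated to $[-C,C]$. At every regular point of $\M$ and along every $P_N\to P_0$,
\begin{align*}
\lim_{C\to\infty}\limsup_{N\to\infty}\big|\E_{P_N}\big[\min\{C,D_N(\hat\theta^\eta,P_N)\}-\min\{C,D_N(\DR,P_N)\}-\hat\Delta_C\big]\big|=0 .
\end{align*}
In this sense $\hat\Delta$ is an asymptotically unbiased estimator of the change in risk whichever working model is correct. It is the term to add to the penalty when $\DR$ is replaced by $\hat\theta^\eta$ and the goodness-of-fit term is still evaluated at $\DR$.

\section{Conclusion}
\label{sec7}
For smooth parametric working models with strict overlap, we have identified the local asymptotic minimax risk over their union, at distributions where both hold. The usual doubly robust estimator attains it for the whole population. For other target populations it fails to do so whenever both of its repair terms have positive asymptotic variance. More than half of the smaller contribution can then be removed, and all of it can be removed when the effective dimension is at least four.

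The gain is at most $\Tmin$, so it is small when $T_0$ dominates the risk. The improved estimator is not regular, and the usual Wald intervals should not be centered at it. At a distribution where one working model is wrong, we have shown that it is no worse than $\DR$, but not that it is optimal. The exact values of $c_1$, $c_2$ and $c_3$ remain open, as does the corresponding bound for time-dependent treatments, where the model is a union of more than two components.

\end{document}
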